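# Step Size Accuracy and the Convergence of the Factors in a Product Version of a Variable Metric Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ritter's product version of the BFGS method stores a factor $C_j$ of the matrix $H_j=C_jC_j'$. We ask how accurate the step sizes must be for these factors to converge. Let the objective be uniformly convex with Lipschitz Hessian, let the distances of the iterates from the minimizer be summable, and let the relative line search errors be bounded by a nonincreasing sequence $\varepsilon_j$. We show that the factors converge on all such runs if and only if $\sum\varepsilon_j/\sqrt j<\infty$. In that case the corrections are absolutely summable, and this extends to the restricted Broyden class. Otherwise the factors can rotate forever while $H_j$ tends to the inverse Hessian.

We also treat BFGS on quadratics in $n\ge2$ variables, with errors exactly $\theta_0(j+1)^{-\beta}$ and with $H_0$ differing from the inverse Hessian by a definite matrix. There the critical exponent for summability from almost every start is $\beta=1/3$ rather than $1/2$.

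*AMS Classification:* 90C53, 65K05.

*Key Words:* variable metric methods, product form, inexact line search, qd algorithm.

## 1. Introduction.

Following Brodlie, Gourlay and Greenstadt [3], Ritter [13] carried out the BFGS method by rank one corrections to a factor $C_j$ of $H_j$. His update contains the relative error of the line search explicitly. For optimal steps he proved superlinear convergence and the boundedness of $H_j$ and $H_j^{-1}$. Ge and Powell [8] later showed that $H_j$ converges on convergent runs with unit steps. Stoer [15] extended this to the restricted Broyden class and to asymptotically exact searches; see also Boggs and Tolle [2].

These results do not control $C_j$, which is determined by $H_j$ only up to an orthogonal matrix. The estimates behind superlinear convergence, from Dennis and Moré [5] to Rodomanov and Nesterov [14], bound sums of squares and so allow small rotations to accumulate. Powell [12] studied the numerical stability of factor updates, and the recent sharp examples [9], [17] concern the iterates. The effect of the line search on the convergence of the factors does not seem to have been studied.

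We determine this effect for uniformly convex functions with Lipschitz Hessian, and for runs whose distances to the minimizer are summable. Let $\varepsilon_j$ be a nonincreasing bound on the step errors.

* If $\sum\varepsilon_j/\sqrt j<\infty$, the corrections of $H_j$ and $C_j$ are absolutely summable (Theorem 1).
* If only $\varepsilon_j\to0$, then $H_j$ still converges (Theorem 2).
* Both conditions are necessary for these guarantees, already for a quadratic in two variables (Theorem 3).

Theorem 2 is close to [8], [15] and is included for comparison. Section 6 treats BFGS on quadratics with errors $\theta_0(j+1)^{-\beta}$ and a definite initial matrix error. The corrections are summable for almost every start if $\beta>1/3$, and for no nontrivial start if $\beta\le1/3$ (Theorem 4). The proof identifies the method with a slowly forced qd algorithm.

## 2. Assumptions and notation.

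Let $F:\mathbb R^n\to\mathbb R$ have a Hessian $G(x)$ satisfying, with positive $\mu,\eta,L$,

$$\mu I\preceq G(x)\preceq\eta I,\qquad \|G(x)-G(y)\|\le L\|x-y\|\quad\text{for all }x,y.\tag{2.1}$$

The minimizer is $z$, and we write $G=G(z)$ and $g_j=\nabla F(x_j)$. Transposition is denoted by a prime, and the positive part of a symmetric matrix $A$ by $A^+$. A sequence $\{A_j\}$ has *finite length* if $\sum\|A_{j+1}-A_j\|<\infty$. Such a sequence converges.

The letter $K$ and the symbols $O$ and $\asymp$ refer to constants which may depend on $F$ and on the run. They do not depend on the iteration index or on the parameter $t$ of Section 4.

## 3. The algorithm.

In matrix notation, one cycle of Ritter's algorithm is as follows. The initial matrix $C_0$ is nonsingular.

**Step 1: Direction.** Put $H_j=C_jC_j'$ and $s_j=H_jg_j$.

**Step 2: Step size.** Choose $\sigma_j>0$ and put $x_{j+1}=x_j-\sigma_js_j$. Stop if $g_{j+1}=0$.

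**Step 3: Update.** With

$$p_j=\frac{s_j}{\|s_j\|},\qquad d_j=\frac{g_j-g_{j+1}}{\|\sigma_js_j\|},\qquad V_j=I-\frac{p_jd_j'}{d_j'p_j},$$

put

$$C_{j+1}=V_jC_j+\frac{p_jg_j'C_j}{\sqrt{(s_j'g_j)(d_j'p_j)}}.\tag{3.1}$$

Since $V_js_j=0$, this gives the case $\phi_j=0$ (BFGS) of the restricted Broyden class

$$H_{j+1}=V_jH_jV_j'+\frac{p_jp_j'}{d_j'p_j}-\phi_j\frac{w_jw_j'}{d_j'H_jd_j},\qquad w_j=V_jH_jd_j,\quad 0\le\phi_j\le1.\tag{3.2}$$

By a *product method* we mean Steps 1 and 2 with any update such that (3.2) holds, $C_{j+1}-C_j$ has rank at most one, and $\det C_j$ keeps its sign. Ritter's algorithm is one, because (3.1) multiplies the determinant by $g_j'p_j/\sqrt{(s_j'g_j)(d_j'p_j)}>0$. Only infinite runs are considered.

The relative line search error is

$$\theta_j=s_j'g_{j+1}/s_j'g_j,$$

which is $\delta_j/\gamma_j$ in [13]. For a quadratic, $\sigma_j$ is $1-\theta_j$ times the optimal step. A run has *tolerances* $\varepsilon_0\ge\varepsilon_1\ge\dots\ge0$ if

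$$\min\{|\theta_j|,\ |1-\sigma_j|\}\le\varepsilon_j\quad\text{for all }j.\tag{3.3}$$

Thus a step may be close either to the optimal step or to the unit step. Unless $F$ is quadratic, we always assume

$$\sum\|x_j-z\|<\infty.\tag{3.4}$$

**Remark.** For BFGS, (3.4) follows from (2.1) and the Wolfe conditions $F(x_{j+1})\le F(x_j)-c_1\sigma_js_j'g_j$ and $\theta_j\le c_2$, where $0<c_1<1/2$ and $c_1<c_2<1$; see [10], [4].

The substitution $x\to G^{1/2}(x-z)$, $C_j\to G^{1/2}C_j$ preserves the algorithm and the numbers $\sigma_j,\theta_j,\phi_j$. In all lemmas and proofs we therefore take $z=0$ and $G=I$. We set

$$E_j=H_j-I,\quad B_j=H_j^{-1},\quad P_j=I-p_jp_j',\quad r_j=\|E_jp_j\|,\quad \rho_j=\|d_j-p_j\|.$$

By (2.1), $d_j'p_j\ge\mu$ and $\rho_j\le L\max\{\|x_j\|,\|x_{j+1}\|\}$. For a quadratic, $\rho_j=0$. In either case $\sum\rho_j<\infty$.

**Lemma 1.** *The matrices $H_j$ and $B_j$ are bounded, and*

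$$E_{j+1}\preceq P_jE_jP_j+K\rho_jI,\qquad B_{j+1}-I\preceq P_j(B_j-I)P_j+K\rho_jI,\tag{3.5}$$

$$E_{j+1}=P_jE_jP_j-\chi_jw_jw_j'+O(\rho_j),\qquad w_j=P_jE_jp_j+O(\rho_j),\tag{3.6}$$

$$\tau_jp_{j+1}=\theta_jp_j-\kappa_jw_j,\qquad \tau_j=\frac{\|s_{j+1}\|}{\|s_j\|}\,\frac{d_j'p_j}{p_j'B_jp_j}.\tag{3.7}$$

*Here $0\le\chi_j\le K$ and $1/K\le\kappa_j\le1$. For BFGS, $\chi_j=0$ and $\kappa_j=1$.*

**Proof.** We omit the index $j$. The matrix (3.2) lies between those for $\phi=1$ and $\phi=0$. The former is the DFP matrix, whose inverse is $V'BV+dd'/d'p$. Since $V=P+O(\rho)$, both $A=H$ and $A=B$ satisfy

$$A_{j+1}\preceq PAP+pp'+K\rho\max\{1,\|A\|\}I.$$

Hence $\max\{1,\|A\|\}$ grows at most by the factor $1+K\rho$. This proves boundedness, and (3.5) and (3.6) follow.

From $V'd=0$ we get $V'g_{j+1}=g-d\,(p'g)/(d'p)$. Using $Vs=0$ and $p'g=\|s\|\,p'Bp$, we obtain from (3.2)

$$s_{j+1}=\frac{p'g}{d'p}(\theta p-\kappa w),\qquad \kappa=1-\phi+\phi\,\frac{(d'p)^2}{(p'Bp)(d'Hd)}.$$

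The last quotient lies in $[1/K,1]$. ∎

## 4. Convergence of the factors.

Ritter's proofs use the trace of $H_j+H_j^{-1}$. We use a bounded version of this trace which sees the eigenvalues of $E_j$ at a given scale $t$ (Lemma 2). Components of $p_j$ belonging to much larger eigenvalues are amplified in $p_{j+1}$, and this keeps them small (Lemma 4). Summation over the scales then gives Theorem 1.

Let $r_j(t)$ be the norm of the component of $E_jp_j$ in the eigenspaces of $E_j$ with eigenvalues in $[-t,t]$. Then

$$r_j^2\le r_j(t)^2+t^{-2}\|E_j^2p_j\|^2.\tag{4.1}$$

**Lemma 2.** *If $t>0$ and $\sum_{j\ge k}\rho_j\le t$, then $\sum_{j\ge k}r_j(t)^2\le Kt^2$. In particular $r_j\to0$.*

**Proof.** For symmetric $A$ put $W=(I+A^+/t)^{-1}$ and $\Phi(A)=\operatorname{tr}W\in(0,n]$. Let $p$ be a unit vector and $P=I-pp'$. The inverse of $I+PA^+P/t=PW^{-1}P+pp'$ is $W-Wpp'W/(p'Wp)+pp'$. Since $p'Wp\le1$,

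$$\Phi(PA^+P)=\Phi(A)+\frac{p'(W-W^2)p}{p'Wp}\ge\Phi(A)+t\,p'A^+(tI+A^+)^{-2}p.\tag{4.2}$$

The function $\lambda\mapsto(1+\lambda^+/t)^{-1}$ is nonincreasing and has Lipschitz constant $1/t$. By the monotonicity of eigenvalues, $\tilde A\preceq PAP+\delta I$ with $\delta\ge0$ therefore implies $\Phi(\tilde A)\ge\Phi(PA^+P)-n\delta/t$. We apply this to both inequalities (3.5).

A nonzero eigenvalue $\lambda\in[-t,t]$ of $E_j$ yields a positive eigenvalue $\zeta$ of $E_j$ or of $B_j-I$, with the same eigenvectors. It is $\zeta=\lambda$ or $\zeta=-\lambda/(1+\lambda)$, so $|\lambda|\le\zeta\le Kt$. Its weight in (4.2) is $t\zeta/(t+\zeta)^2\ge\lambda^2/(Kt^2)$. Thus $\Psi_j=\Phi(E_j)+\Phi(B_j-I)$ satisfies

$$\Psi_{j+1}\ge\Psi_j+\frac{r_j(t)^2}{Kt^2}-\frac{K\rho_j}{t}.$$

Since $0<\Psi_j\le2n$, summation proves the first claim. For large $t$ we have $r_j(t)=r_j$ for all $j$, which gives the second. ∎

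**Lemma 3.** *For a product method the series $\sum r_j$, $\sum\|H_{j+1}-H_j\|$ and $\sum\|C_{j+1}-C_j\|$ converge or diverge together.*

**Proof.** By (3.6),

$$E_{j+1}p_j=O(\rho_j),\qquad r_j-K\rho_j\le\|H_{j+1}-H_j\|\le K(r_j+\rho_j).\tag{4.3}$$

Since $C_j$ is bounded, $\|H_{j+1}-H_j\|\le K\|C_{j+1}-C_j\|$. For the converse write $C_j^{-1}C_{j+1}=I+uv'$ with $\|v\|=1$, and put

$$D=(I+uv')(I+vu')-I=C_j^{-1}(H_{j+1}-H_j)(C_j')^{-1}.$$

Then $D\to0$ as $j\to\infty$. We have $\operatorname{tr}D=2u'v+\|u\|^2$, and the sign condition gives $1+u'v=\sqrt{\det(I+D)}$. Therefore

$$\|u\|^2=\operatorname{tr}D-2\bigl(\sqrt{\det(I+D)}-1\bigr)=O(\|D\|^2),$$

and $\|C_{j+1}-C_j\|\le K\|H_{j+1}-H_j\|$ for large $j$. ∎

**Lemma 4.** *If (3.3) holds with $\varepsilon_j\to0$, then $x_j\to z$ Q-superlinearly, and*

$$|\theta_j|+\tau_j\le K(\varepsilon_j+r_j+\rho_j),\qquad \|E_j^2p_j\|\le K(r_j^2+\tau_jr_{j+1}+\rho_j).$$

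**Proof.** We have $(1-\theta_j)/\sigma_j=d_j'p_j/p_j'B_jp_j=1+O(r_j+\rho_j)$. With (3.3) this bounds $\theta_j$, and then (3.6) and (3.7) bound $\tau_j$. Since $\|s_j\|\asymp\|x_j\|$, it follows that $\|x_{j+1}\|/\|x_j\|\asymp\tau_j\to0$.

Next, $E_jp_j=w_j+(p_j'E_jp_j)p_j+O(\rho_j)$. Multiplying by $E_j$ and using (4.3), we find

$$E_j^2p_j=E_{j+1}w_j+O(r_j^2+\rho_j).$$

Finally, (3.7) gives $\kappa_jE_{j+1}w_j=\theta_jE_{j+1}p_j-\tau_jE_{j+1}p_{j+1}=O(\rho_j+\tau_jr_{j+1})$. ∎

**Theorem 1.** *Let a run of a product method satisfy (2.1), (3.3) and (3.4). If*

$$\sum_{j\ge1}\frac{\varepsilon_j}{\sqrt j}<\infty,\tag{4.4}$$

*then $\{H_j\}$ and $\{C_j\}$ have finite length. In particular $C_j$ converges to a nonsingular matrix.*

**Proof.** As $\varepsilon_j$ is monotone, $\varepsilon_j\to0$. Put $t_j=\max\{\varepsilon_j,r_j\}$. By Lemma 2 and superlinear convergence there is $j_0\ge1$ such that $t_j\le1$ and $\sum_{i\ge j}\rho_i\le4^{-j}$ for $j\ge j_0$. Let

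$$J=\{j\ge j_0:\ r_j\ge2^{-j},\ r_{j+1}\le2r_j\}.$$

For $j\in J$ we have $\rho_j\le r_j^2$, so Lemma 4 gives $\|E_j^2p_j\|\le K_1t_jr_j$ with some $K_1\ge1$. If $j\in J$ and $t_j\le t$, then (4.1) yields

$$r_j^2\le r_j(2K_1t)^2+\tfrac14r_j^2.$$

The first such index $k$ satisfies $\sum_{i\ge k}\rho_i\le r_k\le t$. Hence Lemma 2 applies and gives

$$\sum_{j\in J,\ t_j\le t}r_j^2\le K_2t^2\qquad\text{for every }t>0.\tag{4.5}$$

For $i\ge0$ let $J_i=\{j\in J:2^{-i-1}<t_j\le2^{-i}\}$, and let $N_i$ be the number of $j\ge1$ with $\varepsilon_j>2^{-i-1}$. By (4.5), at most $4K_2$ elements of $J_i$ have $r_j>2^{-i-1}$. Thus $J_i$ has at most $4K_2+N_i$ elements, and the Cauchy–Schwarz inequality gives

$$\sum_{j\in J_i}r_j\le K2^{-i}\bigl(1+\sqrt{N_i}\bigr).$$

Since $\sqrt N\le\sum_{j=1}^Nj^{-1/2}$,

$$\sum_i2^{-i}\sqrt{N_i}\le\sum_{j\ge1}j^{-1/2}\sum_{i:\,2^{-i}<2\varepsilon_j}2^{-i}\le4\sum_{j\ge1}\frac{\varepsilon_j}{\sqrt j}.$$

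Consequently $\sum_{j\in J}r_j<\infty$. Every other $j\ge j_0$ satisfies $r_j\le2^{-j}+r_{j+1}/2$. For all $N$ we therefore have

$$\tfrac12\sum_{j=j_0}^Nr_j\le\sum_{j\in J}r_j+2+\tfrac12r_{N+1}.$$

So $\sum r_j<\infty$, and Lemma 3 applies. The limit is nonsingular because $B_j$ is bounded. ∎

Much less accuracy is needed for the convergence of $H_j$ alone. The next proof starts from the monotone behaviour of the eigenvalues, which goes back to Fletcher [7].

**Theorem 2.** *Under (2.1) and (3.2)–(3.4), $H_j$ converges if $\varepsilon_j\to0$.*

**Proof.** The $i$th largest eigenvalue of $PA^+P$ is at most that of $A^+$. By (3.5), each ordered eigenvalue of $E_j^+$ and of $(B_j-I)^+$ therefore increases by at most $K\rho_j$ in a step, and so converges. Hence the ordered eigenvalues of $E_j$ converge.

Choose $\delta>0$ smaller than the modulus of every nonzero limit. Let $\Pi_j$ be the spectral projector of $E_j$ for $|\lambda|>\delta$, and put $\pi_j=\|\Pi_jp_j\|$. Then $E_j(I-\Pi_j)\to0$, and $\Pi_j$ has constant rank for large $j$.

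By (3.6), $E_{j+1}-E_j$ is, up to $O(\rho_j)$, a bounded combination of matrices $uv'$ with $u,v\in\{p_j,E_jp_j\}$. Thus

$$\|(E_{j+1}-E_j)\Pi_j\|\le K(\pi_j+\rho_j).\tag{4.6}$$

The matrix $X=(I-\Pi_{j+1})\Pi_j$ satisfies

$$E_{j+1}X-XE_j=(I-\Pi_{j+1})(E_{j+1}-E_j)\Pi_j.$$

For large $j$ we have $\|XE_j\|\ge\delta\|X\|$ and $\|E_{j+1}X\|\le\delta\|X\|/2$. As the ranks agree,

$$\|\Pi_{j+1}-\Pi_j\|=\|X\|\le K(\pi_j+\rho_j).\tag{4.7}$$

Multiplication of (3.7) by $\Pi_j$ now gives

$$\kappa_j(\delta-r_j)\pi_j\le|\theta_j|\pi_j+\tau_j(\pi_{j+1}+K\pi_j)+K\rho_j.$$

Since $r_j,\theta_j,\tau_j\to0$, we obtain $\pi_j\le\pi_{j+1}/2+K\rho_j$ for large $j$. With $\pi_j\le1$ this implies $\sum\pi_j<\infty$. By (4.6) and (4.7), $\{E_j\Pi_j\}$ has finite length, and so $E_j$ converges. ∎

## 5. Rotation of the factors.

From now on we use Ritter's update (3.1) and $F(x)=\|x\|^2/2$. Any numbers $\theta_j<1$ can be prescribed, and the run is infinite if none of them vanishes. Lemma 1 becomes

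$$E_{j+1}=P_jE_jP_j,\qquad \tau_jp_{j+1}=\theta_jp_j-w_j,\qquad w_j=P_jE_jp_j.\tag{5.1}$$

For $n=2$ this is a scalar recurrence, as in Powell's study of unit steps [11]. We compute the angle through which $C_j$ turns, and then choose the errors so that these angles have a divergent sum.

Let $n=2$, $H_0\prec I$ and $0<\theta_j<1$. Let $R(\alpha)$ be the rotation through $\alpha$, and put $\bar p_j=R(\pi/2)p_j$. By (5.1),

$$H_{j+1}=I-l_{j+1}\bar p_j\bar p_j',\qquad p_{j+1}=R(\arctan a_{j+1})p_j,$$

where $l_{j+1}=-\bar p_j'E_j\bar p_j$ and $a_{j+1}=-\bar p_j'E_jp_j/\theta_j$. Hence $0<l_1<1$ and, for $j\ge1$,

$$l_{j+1}=\frac{l_j}{1+a_j^2},\qquad \theta_ja_{j+1}=l_{j+1}a_j.\tag{5.2}$$

If $x_0$ is not an eigenvector of $H_0$, then $a_1\ne0$. After a reflection of the plane, all $a_j$ are positive and $\|w_j\|=l_{j+1}a_j$.

**Lemma 5.** *In this situation suppose that $H_j\to I$ and $\sum\|w_j\|=\infty$. Then every orthogonal matrix whose determinant has the sign of $\det C_0$ is a cluster point of $\{C_j\}$.*

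**Proof.** Write $C_j=H_j^{1/2}Q_j$. The orthogonal matrices $Q_j$ all have the same determinant. By (3.1), $C_{j+1}'p_j$ is a positive multiple of $C_j'g_j=C_j^{-1}s_j$. Since $H_{j+1}p_j=p_j$, the rotation $Q_{j+1}Q_j'$ takes the direction of $H_j^{-1/2}p_j$ to $p_j$. For $j\ge1$ this means

$$Q_{j+1}=R(-\Delta_j)Q_j,\qquad \Delta_j=\arctan\frac{a_j}{\sqrt{1-l_j}}-\arctan a_j.$$

Since $l_j\le l_1<1$,

$$\tan\Delta_j=\frac{a_j\bigl(1-\sqrt{1-l_j}\bigr)}{\sqrt{1-l_j}+a_j^2}\asymp\frac{l_ja_j}{1+a_j^2}=\|w_j\|.$$

The angles $\Delta_j$ are therefore positive, tend to zero, and have an infinite sum. ∎

**Theorem 3.** *Let $\{\varepsilon_j\}$ be nonincreasing and nonnegative, and let $F(x)=\|x\|^2/2$ on $\mathbb R^2$.*

*i) If (4.4) fails, Ritter's algorithm has a run with $0<\theta_j\le\varepsilon_j$ on which $x_j\to0$ Q-superlinearly and $H_j\to I$, while every rotation is a cluster point of $\{C_j\}$.*

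*ii) If $\varepsilon_j\not\to0$, it has a run with $0<\theta_j\le\varepsilon_j$ which satisfies (3.4) and on which $H_j$ diverges.*

**Proof.** In both cases we choose $0<\lambda_1\le1/8$ and start with

$$H_0=I-\lambda_1\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad C_0=H_0^{1/2},\qquad x_0=H_0^{-1}\binom10,\qquad\theta_0=\lambda_1.$$

Then $l_1=\lambda_1$ and $a_1=1/2$. We prescribe the later $a_j>0$ and define $l_j$ and $\theta_j$ by (5.2).

i) For $k\ge1$ put $t_k=\min\{\varepsilon_{16^k},4^{-k}\}$. By condensation $\sum4^kt_k=\infty$, and the terms are at most $1$. Call $k$ good if $t_{k+1}\le t_k/2$. Any other term of the series is less than half of its successor, so the sum over the good indices $k_1<k_2<\cdots$ also diverges. With $n_0=0$, $n_i=16^{k_i}$ and $\lambda_i=t_{k_i}/2$ we have

$$\lambda_{i+1}\le\lambda_i/2,\qquad 2\lambda_i\le\varepsilon_{n_i},\qquad\sum\lambda_i\sqrt{n_i}=\infty.$$

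Suppose that $l_{n_{i-1}+1}=\lambda_i$, and set

$$a_j=\max\{2^{\,n_{i-1}-j},\ \tfrac12n_i^{-1/2}\}\qquad(n_{i-1}<j<n_i).$$

The squares of these numbers add up to at most $7/12<\log1.8$. Thus $l_{n_i}\ge\lambda_i/1.8\ge\frac{10}9\lambda_{i+1}$. We can therefore choose $a_{n_i}\ge1/3$ so that $l_{n_i+1}=\lambda_{i+1}$, and the construction continues.

For $n_{i-1}<j<n_i$ we have $a_j\le2a_{j+1}$, whence $\theta_j\le2\lambda_i$. For $j=n_i$ we have $a_{j+1}=1/2$, whence $\theta_j=2l_ja_j/(1+a_j^2)\le\lambda_i$. So $\theta_j\le\min\{\varepsilon_j,1/4\}$ for all $j$.

Moreover $\theta_j\to0$ and $H_j\to I$. Lemma 4, applied with the tolerances $\sup_{i\ge j}\theta_i$, gives superlinear convergence. Finally,

$$\sum_{n_{i-1}<j<n_i}l_{j+1}a_j\ge\frac{n_i}2\cdot\frac{\lambda_i}2\cdot\frac1{2\sqrt{n_i}}=\frac{\lambda_i\sqrt{n_i}}8,$$

and Lemma 5 applies.

ii) Choose $\lambda_1\le\frac12\inf\varepsilon_j$ and $a_j=1/(j+1)$. Then $\theta_j\le2\lambda_1$. From (3.7), $\tau_j=\theta_j(1+a_{j+1}^2)^{1/2}$ and $\|B_j\|\le16/13$ we get $\|s_{j+1}\|\le\|s_j\|/2$, which proves (3.4).

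Since $\sum a_j^2<\infty$, the numbers $l_j$ have a positive limit. Since $a_j\to0$ and $\sum a_j=\infty$, every unit vector is a cluster point of $\{\bar p_j\}$. Hence $H_j$ diverges. ∎

The steps in both examples are shorter than optimal and have $\theta_j\le1/4$. They therefore satisfy the Wolfe conditions for all $c_1<1/2$ and $c_2\ge1/4$. Adding an identity block gives divergent examples for every $n>2$.

## 6. The critical exponent for almost every start.

The errors in Theorem 3 were fitted to the starting data. We now fix them in advance:

$$\theta_j=\theta_0(j+1)^{-\beta},\qquad 0<|\theta_0|<1,\quad0<\beta\le1.\tag{6.1}$$

Larger $\beta$ are covered by Lemma 4 and Theorem 1. Let $n\ge2$, let $E_0$ be positive or negative definite, and let $x_0\neq0$ not be an eigenvector of $H_0$.

We first reduce (5.1) to a volume preserving map (Lemma 6). It is built from Rutishauser's differential qd step [6]. As in the connection between the QR algorithm and the Toda lattice [16], the map describes a chain of particles. Here they bounce on a floor under slowly weakening gravity. Their energy decays like $j^{-2/3}$ (Lemma 7). This exponent is suggested by adiabatic invariance [1], and we prove it by a discrete form of the virial identity.

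Write $E_j=\iota A_j$, where $\iota=\pm1$ and $A_0\succ0$. Suppose that $N_j$ is an $n\times(n-1)$ matrix with $N_j'p_j=0$ and $N_j'A_jN_j=I$. Such a matrix exists for $j=0$. Put $M_j=(N_j'N_j)^{-1}$ and $c_j=N_j'A_jp_j$. Then $P_j=N_jM_jN_j'$, and (5.1) gives

$$A_{j+1}=N_jM_j^2N_j',\qquad w_j=\iota N_jM_jc_j,\qquad \tau_j^2=\theta_j^2+c_j'M_jc_j.$$

In particular the nonzero eigenvalues of $A_{j+1}$ are those of $M_j$. The matrix $N_{j+1}=N_j+\iota p_jc_j'/\theta_j$ again has the two required properties, and

$$M_{j+1}^{-1}=M_j^{-1}+c_jc_j'/\theta_j^2,\qquad c_{j+1}=-\iota M_jc_j/\tau_j,\qquad M_{j+1}=M_j-c_{j+1}c_{j+1}'.\tag{6.2}$$

The sign of $c_j$ plays no role and will be ignored. Put

$$Y_j=M_j/|\theta_j|,\qquad b_j=c_j/|\theta_j|^{1/2},\qquad m_j=\log(\theta_j/\theta_{j+1}).$$

Then (6.2) takes the form

$$Y_{j+1}=\exp(m_j)\,\check Y_j,\quad b_{j+1}=\exp(m_j/2)\,\check b_j,\qquad \check b=\frac{Yb}{\sqrt{1+b'Yb}},\quad \check Y=Y-\check b\check b'.\tag{6.3}$$

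Since $\check Y^{-1}=Y^{-1}+bb'$, the matrix

$$Z=Y+Y^{-1}+bb'\tag{6.4}$$

is the same for $(Y,b)$ and for $(\check Y,\check b)$. We also record that

$$\|w_j\|^2=\theta_j^2\,b_j'Y_jb_j,\qquad r_{j+1}^2=\theta_j^2\,\frac{b_j'Y_j^3b_j}{1+b_j'Y_jb_j}.\tag{6.5}$$

In the orthonormal basis $(p_0,\ N_0M_0^{1/2})$ we have

$$A_0=\begin{pmatrix}p_0'A_0p_0&|\theta_0|\,b_0'Y_0^{1/2}\\ |\theta_0|\,Y_0^{1/2}b_0&|\theta_0|\,Y_0\end{pmatrix}.\tag{6.6}$$

Let $\nu$ be the dimension of the span of $b_0,Y_0b_0,Y_0^2b_0,\dots$. By (6.6), the span of $x_0,H_0x_0,\dots$ has dimension $\nu+1$. Thus $\nu\ge1$, and $\nu=n-1$ exactly when $x_0$ is a cyclic vector of $H_0$. The first span contains all $b_j$ and is invariant under all $Y_j$. We restrict $Y_j$ to it.

The Lanczos process and the Cholesky factorization give a unique orthonormal basis in which $b=(\sqrt{e_0},0,\dots,0)'$ and $Y=\Lambda\Lambda'$. Here $\Lambda$ is lower bidiagonal, with diagonal $\sqrt{q_1},\dots,\sqrt{q_\nu}$ and subdiagonal $\sqrt{e_1},\dots,\sqrt{e_{\nu-1}}$, and all $q_k,e_k$ are positive. We use the coordinates

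$$v_k=-\log q_k\quad(1\le k\le\nu),\qquad y_k=-\tfrac12\log e_k\quad(0\le k<\nu),$$

and the heights $h_k=y_0+\dots+y_{k-1}$, $1\le k\le\nu$.

**Lemma 6.** *The step (6.3) is a volume preserving bijection $(v,y)\mapsto(v^*,y^*)$ of $\mathbb R^{2\nu}$. There are numbers $f_0,\dots,f_{\nu-1}\ge0$, with sum $\xi$, such that with $f_\nu=0$ and $m=m_j$,*

$$v_k^*=v_k-m+f_{k-1}-f_k,\qquad h_k^*=h_k+v_k+O(m+\xi).\tag{6.7}$$

*The last constant depends only on $\nu$. On sets where all $|v_k|$ and $e_k$ are bounded, $f_k\asymp e_k$.*

**Proof.** For $1\le k<\nu$ let move $k$ be the substitution

$$(q_k,e_k,q_{k+1})\to\Bigl(q_k+e_k,\ \frac{e_kq_{k+1}}{q_k+e_k},\ \frac{q_kq_{k+1}}{q_k+e_k}\Bigr).$$

The matrix $\Lambda'\Lambda$ has diagonal entries $q_k+e_k$, with $e_\nu=0$, and off-diagonal entries $\sqrt{e_kq_{k+1}}$. Comparison of entries shows that moves $1,\dots,\nu-1$, in this order, turn $\Lambda$ into the Cholesky factor of $\Lambda'\Lambda$.

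By the polar decomposition, $(\Lambda'\Lambda,\Lambda'b)$ is orthogonally equivalent to $(Y,Y^{1/2}b)$. We apply this twice. The number $q_1$ occurs only in the first diagonal entry of $\Lambda'\Lambda$, so the subtraction of $\check b\check b'$ can be absorbed into $q_1$. Thus (6.3) is the succession of

* (a) $e_0\to q_1e_0$;
* (b) moves $1,\dots,\nu-1$;
* (c) $(e_0,q_1)\to\bigl(e_0q_1/(1+e_0),\ q_1/(1+e_0)\bigr)$;
* (d) moves $1,\dots,\nu-1$;
* (e) multiplication of all $q_k$ and $e_k$ by $\exp m$.

With $f=\log(1+e_k/q_k)$, move $k$ adds $-f$ to $v_k$, adds $f$ to $v_{k+1}$, and adds $(v_{k+1}-v_k+f)/2$ to $y_k$. The old values are used in these expressions. Steps (a) and (c) have the same form with $k=0$, where $v_0=0$ is kept fixed, and $f=0$ in (a). Let $f_k$ be the sum of the two values of $f$ belonging to the index $k$. Then (6.7) follows.

Each move is a bijection with Jacobian one. Indeed, it replaces $\log e_k$ by $\log(e_k/q_k)$, shifts $v_k$ and $v_{k+1}$ by functions of this variable, and then adds the new $\log q_{k+1}$ to it. Step (e) is a translation.

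On the sets in the last assertion, each move changes each $q_k$ and $e_k$ by a factor bounded above and below. This gives $f_k\asymp e_k$. ∎

**Lemma 7.** *For all large $j$, the coordinates of $(Y_j,b_j)$ satisfy*

$$|v_k|\le\|\log Y_j\|\le Kj^{-1/3},\qquad0\le y_k\le Kj^{1/3},\qquad\|b_j\|=\exp(-y_0)\le Kj^{-1/3}.\tag{6.8}$$

**Proof.** Let $u_j=\sum v_k=-\log\det Y_j$, $S_j=\sum h_k$ and $X_j=\sum v_kh_k$. Write $\xi_j$ for the value of $\xi$ in step $j$.

*Preliminary bounds.* By (6.3) and (6.4), $Z_{j+1}\preceq\exp(m_j)Z_j$, so $\|Z_j\|=O(j^\beta)$. The $q_k$ lie between the extreme eigenvalues of $Y_j$, and $e_k\le\|Z_j\|$. Hence $|v_k|\le\|\log Y_j\|=O(\log j)$ and $S_j\ge-K\log j$.

By (6.7), the sum $v_{k+1}+\dots+v_\nu$ changes by $f_k-(\nu-k)m_j$ in step $j$. It follows that $\sum_{i\le j}\xi_i=O(\log j)$. Thus

$$\zeta_j=\Bigl(\xi_j+\frac1j\Bigr)\frac{\log j}j\quad\text{satisfies}\quad\sum j^{2/3}\zeta_j<\infty.\tag{6.9}$$

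By (6.2), $|\theta_{j+1}|\,\|b_{j+1}\|^2=\operatorname{tr}M_j-\operatorname{tr}M_{j+1}$. Since $\beta\le1$, this gives $\sum m_j\|b_{j+1}\|^2<\infty$.

*The energy.* Let $2\cosh\omega_i$ be the eigenvalues of $Z\succeq2I$, and put $T=\frac12\sum\omega_i^2$. Differentiation with respect to $\omega$ verifies

$$\frac{\omega^2}2=\int_0^\infty\log\frac{\cosh\omega+\cosh s}{1+\cosh s}\,ds.$$

The formula for the determinant of a rank one correction therefore gives

$$T=\tfrac12\operatorname{tr}(\log Y)^2+U,\qquad U=\int_0^\infty\log(1+\psi(s))\,ds,\tag{6.10}$$

where $\psi(s)=b'\bigl(Y+Y^{-1}+2(\cosh s)I\bigr)^{-1}b$. Note that $0\le U\le\int_0^\infty\psi\le\|b\|^2/2$.

By (6.4), $T_j$ is the value of $T$ at $(\exp(-m_j)Y_{j+1},\exp(-m_j/2)b_{j+1})$. This scaling multiplies $\psi$ by a factor in $[\exp(-2m_j),1]$. Hence

$$T_{j+1}-T_j=-m_ju_{j+1}+O(m_j^2+m_j\|b_{j+1}\|^2).$$

By (6.7), $S_{j+1}-S_j=u_{j+1}+O(m_j+\xi_j)$. The energy $W_j=T_j+m_{j-1}S_j$ thus satisfies

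$$W_{j+1}-W_j=-(m_{j-1}-m_j)S_j+O\bigl(m_j(m_j+\xi_j+\|b_{j+1}\|^2)\bigr).\tag{6.11}$$

The error terms are summable. Also $m_{j-1}-m_j\asymp j^{-2}$, $S_j\ge-K\log j$ and $T_j\ge0$. It follows that $W_j$ converges, that $\sum|S_j|/j^2<\infty$, and that $T_j$ is bounded.

Consequently $Z_j$, $v_k$ and $e_k$ are bounded. We obtain

$$f_k\asymp e_k,\qquad \|b_{j+1}\|^2=O(\xi_j),\qquad S_j=O(j),\qquad X_j=O(1+|S_j|),$$

where the last bound holds because the $h_k$ are bounded below.

*The virial identity.* From (6.7) and summation by parts in $k$,

$$X_{j+1}-X_j=\sum_{k=1}^\nu v_k^2-m_jS_j+\sum_{k=0}^{\nu-1}f_ky_k+O(m_j+\xi_j).$$

The function $\operatorname{tr}(\log\Lambda\Lambda')^2$ is smooth and is even in each subdiagonal entry of $\Lambda$. With (6.10) this gives $\sum v_k^2=2T_j+O(\xi_j)$. Distinguishing $e_k\ge1/j$ from $e_k<1/j$, we also find $f_k|y_k|\le Ke_k|\log e_k|\le Kj\zeta_j$. Thus

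$$X_{j+1}-X_j=2W_j-3m_{j-1}S_j+O(j\zeta_j).$$

Since $m_{j-1}-m_j=m_{j-1}/j+O(j^{-3})$, equation (6.11) now reads

$$W_{j+1}-W_j=-m_{j-1}S_j/j+O(\zeta_j).$$

Eliminating $S_j$ and putting $\widetilde W_j=W_j-X_j/(3j-3)$, we arrive at

$$\widetilde W_{j+1}-\widetilde W_j=-\frac{2W_j}{3j}+\frac{X_j}{3j(j-1)}+O(\zeta_j).\tag{6.12}$$

*Decay.* The sequence $\widetilde W_j$ is bounded, and the last two terms of (6.12) are summable. So $\sum W_j/j$ has bounded partial sums, and the limit of $W_j$ is zero. Therefore $T_j\to0$ and $Z_j\to2I$. It follows that $Y_j\to I$ and that all $e_k\to0$.

For large $j$ all $y_k$ are thus positive, and

$$T_j\le W_j,\qquad |v_k|\le\|\log Y_j\|\le\sqrt{2W_j},\qquad 0\le y_k\le h_{k+1}\le S_j\le KjW_j.\tag{6.13}$$

In particular $|X_j|\le KjW_j^{3/2}$ and $\widetilde W_j/W_j\to1$. Now (6.12) gives

$$\widetilde W_{j+1}\le\Bigl(1-\frac2{3j}\Bigr)\widetilde W_j+K\frac{W_j^{3/2}}j+K\zeta_j.\tag{6.14}$$

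For large $j$ the right side is at most $(1-\frac1{2j})\widetilde W_j+K\zeta_j$. Multiplying by $(j+1)^{1/2}$, summing, and using (6.9), we get $W_j=O(j^{-1/2})$.

The middle term of (6.14) is then $O(j^{-7/4})$. Multiplying (6.14) by $(j+1)^{2/3}$ and summing, we get $W_j=O(j^{-2/3})$. The lemma follows from (6.13) and $\|b_j\|^2\le\|Z_j-2I\|=O(T_j)$. ∎

**Theorem 4.** *Apply Ritter's algorithm with the errors (6.1) to a strictly convex quadratic in $n\ge2$ variables. Let $H_0-G^{-1}$ be positive or negative definite, and let $x_0-z\ne0$ not be an eigenvector of $H_0G$.*

*i) If $x_0-z$ is a cyclic vector of $H_0G$, then the $n-1$ nonzero eigenvalues of $H_{j+1}G-I$ have moduli $|\theta_j|\bigl(1+O(j^{-1/3})\bigr)$.*

*ii) If $\beta\le1/3$, then $\{H_j\}$ and $\{C_j\}$ have infinite length for every such start. If in addition $n=2$, $H_0\prec G^{-1}$ and $\theta_0>0$, then $C_j$ diverges.*

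*iii) If $\beta>1/3$, then both sequences have finite length for Lebesgue almost every such pair $(x_0,H_0)$.*

**Proof.** i) Here $\nu=n-1$, and the moduli in question are the eigenvalues of $|\theta_j|Y_j$. Apply (6.8).

ii) By (6.5) and (6.8), for every $\beta$ in (6.1),

$$r_{j+1}\asymp\|w_j\|\asymp j^{-\beta}\|b_j\|.\tag{6.15}$$

By (6.7), $u_{j+1}-u_j=f_0-\nu m_j$, and $u_j\to0$. The sum of the values of $f_0$ over $N\le j<2N$ therefore tends to $\nu\beta\log2$. In this range $f_0\le K\|b_j\|^2\le KN^{-1/3}\|b_j\|$. For large $N$ it follows that

$$\sum_{N\le j<2N}j^{-\beta}\|b_j\|\ge N^{1/3-\beta}/K.$$

Lemma 3 gives the first assertion. For $n=2$ the starting vector is cyclic, so part i) and Lemma 5 give the second.

iii) Almost every start has $\nu=n-1$. For a positive integer $K$, let $\Omega_K\subset\mathbb R^{2\nu}$ be the set of initial points $(v,y)$ whose orbits satisfy (6.8), with this constant, for all $j\ge K$. By Lemma 7 each of our starts lies in some $\Omega_K$. Since the map from time $0$ to time $j$ preserves volume,

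$$\int_{\Omega_K}\|b_j\|\le(2Kj^{-1/3})^{\nu}\,(Kj^{1/3})^{\nu-1}\int_{\exp(-y_0)\le Kj^{-1/3}}\exp(-y_0)\,dy_0=2^\nu K^{2\nu}j^{-2/3}$$

for $j\ge K$. As $\beta+2/3>1$, the series $\sum j^{-\beta}\|b_j\|$ converges almost everywhere on each $\Omega_K$.

It remains to return to the starting data. The map $(x_0,H_0)\mapsto(s_0,H_0)$ is a diffeomorphism. For fixed $s_0$, the map $H_0\mapsto(v,y)$ is smooth on the open set where $\nu=n-1$. It is a submersion, because (6.6), with the basis and the first entry held fixed, supplies a smooth local right inverse through every point.

The preimage of a null set under a submersion is null. Fubini's theorem, (6.15) and Lemma 3 complete the proof. ∎

**Remark.** Theorem 4 does not cover indefinite $H_0-G^{-1}$ or nonquadratic $F$. For $n>2$ and $\beta\le1/3$ it proves infinite length only. Rotations in different planes may then cancel, and we do not know whether $C_j$ typically converges.

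## References

[1] V. I. Arnold, *Mathematical Methods of Classical Mechanics*, 2nd ed., Springer, 1989.

[2] P. T. Boggs and J. W. Tolle, "Convergence properties of a class of rank-two updates", *SIAM Journal on Optimization* 4 (1994) 262–287.

[3] K. W. Brodlie, A. R. Gourlay and J. Greenstadt, "Rank-one and rank-two corrections to positive definite matrices expressed in product form", *Journal of the Institute of Mathematics and its Applications* 11 (1973) 73–82.

[4] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

[5] J. E. Dennis and J. J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods", *Mathematics of Computation* 28 (1974) 549–560.

[6] K. V. Fernando and B. N. Parlett, "Accurate singular values and differential qd algorithms", *Numerische Mathematik* 67 (1994) 191–229.

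[7] R. Fletcher, "A new approach to variable metric algorithms", *The Computer Journal* 13 (1970) 317–322.

[8] Ge Ren-pu and M. J. D. Powell, "The convergence of variable metric matrices in unconstrained optimization", *Mathematical Programming* 27 (1983) 123–143.

[9] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596 (2026).

[10] M. J. D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches", *SIAM-AMS Proceedings* 9 (1976) 53–72.

[11] M. J. D. Powell, "How bad are the BFGS and DFP methods when the objective function is quadratic?", *Mathematical Programming* 34 (1986) 34–47.

[12] M. J. D. Powell, "Updating conjugate directions by the BFGS formula", *Mathematical Programming* 38 (1987) 29–46.

[13] K. Ritter, "A product version of a variable metric method and its convergence properties", MRC Technical Summary Report 1677, University of Wisconsin–Madison, 1976.

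[14] A. Rodomanov and Y. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods", *Journal of Optimization Theory and Applications* 188 (2021) 744–769.

[15] J. Stoer, "The convergence of matrices generated by rank-2 methods from the restricted β-class of Broyden", *Numerische Mathematik* 44 (1984) 37–52.

[16] W. W. Symes, "The QR algorithm and scattering for the finite nonperiodic Toda lattice", *Physica D* 4 (1982) 275–280.

[17] J. Xu and J. Hu, "A counterexample to a three-step convergence bound for BFGS with exact line search", arXiv:2611.02719 (2026).
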